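# Faster Exact Maximum Weight Matching in Planar and Other Separable Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lipton and Tarjan showed in 1980 that a maximum weight matching (MWM) of an $n$-vertex planar graph can be found in $O(n^{3/2}\log n)$ time. The exponent $3/2$ has since been beaten for approximate, bipartite and unweighted matching, but it has remained the best published exponent for the exact, weighted, non-bipartite problem.**

**We give a randomized algorithm that computes an exact MWM of a planar or minor-free graph, with integer weights of magnitude at most $N$, in expected time $n^{5/4+o(1)}\log^{O(1)}N$. More generally, for any fixed $\beta\in(0,1)$, the time is $n^{1+\beta/2+o(1)}\log^{O(1)}N$ on subgraph-closed classes with separators of size $O(n^\beta)$ that can be found in almost-linear time. For polynomially bounded weights this is polynomially below the $m\sqrt n$ bound of Gabow and Tarjan on every such class. Planar maximum cut inherits the exponent $5/4$. The algorithm uses recent almost-linear time algorithms for minimum cost flow and cardinality matching as black boxes.**

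***Keywords*-graph, matching, separator, planar graph**

## I. Introduction

Duan and Pettie [7] showed that the $\tilde O(m\sqrt n)$ bound for weighted matching disappears if one accepts a $(1-\epsilon)$-approximation. We now know that it also disappears if the graph is bipartite [6] or unweighted [21]. The problem that remains is the one Edmonds [10] solved: exact, weighted and non-bipartite. To our knowledge no published algorithm for it has an exponent below $3/2$, even on planar graphs.

*Algorithms:* Edmonds's algorithm can be implemented in $O(mn+n^2\log n)$ time [11]. For integer weights, the scaling algorithms of Gabow and Tarjan [12] and Duan, Pettie and Su [9] take $\tilde O(m\sqrt n\log N)$ time. Approximate solutions take linear time for fixed $\epsilon$ [8]. Bipartite instances take almost-linear time via minimum cost flow [6]. A recent preprint [21] finds maximum cardinality matchings of general graphs in almost-linear time. With the reductions of [15], [22] this solves MWM in $Nm^{1+o(1)}$ time, which helps only for small weights.

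*Algorithms for Separable Graphs:* Divide and conquer on separators of size $O(n^\beta)$ gives time $\tilde O(n^{1+\beta})$ [18]. For $\beta\ge1/2$ its exponent is no better than that of scaling. Separators gave smaller exponents for unweighted planar graphs [20] and for weighted bipartite planar and minor-free graphs [1], [16].

*New Results:* We show that integer-weighted MWM in $\beta$-separable classes, defined below, can be solved in expected time $n^{1+\beta/2+o(1)}\log^{O(1)}N$ (Theorem 1). In effect, the factor $\sqrt n$ in the Gabow–Tarjan bound becomes the square root of the separator size. The exponent is $5/4$ for planar graphs [17] and graphs excluding a fixed minor [5]. It is $4/3$ for subgraphs of the three-dimensional grid given with their coordinates [19]. We obtain no improvement for graphs without small separators.

*Technical Challenges:* Edmonds's search spends linear time and may find just one augmenting path. A flow algorithm finds many paths at once, but needs to know the direction in which each matched edge will be traversed. The search forest supplies such directions, except where the two halves of a path meet and where blossoms are being dissolved. The second exception can occur all along a path.

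Our structural result handles both. After three random choices, a nearly shortest augmenting path usually consists of two paths in an ordinary directed network and one *link* inside a small piece of the graph. The two network paths must be routed together or not at all, which is a matroid parity constraint. We show that $O(\log^2 n)$ flow computations on randomly sampled pairs either route many pairs or eliminate every candidate pair.

Several ingredients are borrowed. Lengthening the edges at a separator comes from [1], [16]. Dissolving large blossoms and setting aside a few free vertices per scale come from [9], and heavy paths of blossoms from [12]. We control congestion by doubling lengths, as in [14]. Our sampling is in the spirit of adaptive sequencing [2].

*Some Applications:* Optimum perfect matching reduces to MWM by shifting all weights, so the same bounds apply. They also apply to integer-weighted maximum cut in planar graphs, and hence to ground states of planar Ising models without an external field [3], where the standard bound is $O(n^{3/2}\log n)$ [23]. To see this, triangulate with edges of weight zero and replace each vertex of the dual by a triangle. The perfect matchings of this planar graph correspond to the complements of cuts.

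*Definitions and Conventions:* Fix $\beta\in(0,1)$. A subgraph-closed class is *$\beta$-separable* if, in any $k$-vertex member, one can find in $k^{1+o(1)}$ expected time $O(k^\beta)$ vertices whose removal leaves components of size at most $2k/3$. Such graphs have $O(n)$ edges. For any $r$, recursive separation finds $O(n/r^{1-\beta})$ vertices whose removal leaves components of size at most $r$ [18].

An *even path* is an alternating path of even length starting at a free vertex. The *gain* of an alternating path is $g(P)=w(M\oplus P)-w(M)$. The *congestion* of a family of paths is the largest number through one vertex. We assume $N\ge2$. Random reals are drawn from a sufficiently fine grid, and all numbers have $\log^{O(1)}(nN)$ bits.

We use the following results.

- **(T1)** One search of Edmonds's weighted algorithm takes $O(m\log n)$ time [11].
- **(T2)** Minimum cost flows, and distances in a digraph without negative cycles, can be computed in $m^{1+o(1)}$ time for polynomially bounded integer data [6], [4].
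- **(T3)** In a digraph with nonnegative costs and source $s$, the minimum cost of two arc-disjoint $s$–$v$ paths can be computed for all $v$ in $O(m\log n)$ total time [24].
- **(T4)** In a single-source network, the minimum cost of a flow is a supermodular function of the demands [13]. That is, adding demands never lowers the marginal cost of others.
- **(T5)** A maximum cardinality matching can be found with probability $2/3$ in $(n+m)^{1+o(1)}$ time [21]. This result is a preprint. It is used only in Lemma 9.

*Overview:* Section II introduces path lengths and a way to increase them. Section III proves the structural result. Section IV uses it to find many short augmenting paths or else make all of them long. Section V derives an exact algorithm.

## II. Lengths of Augmenting Paths

*Preliminaries:* We assume familiarity with blossoms; see [7], [11]. Single vertices count as blossoms, and root blossoms are called *nodes*. The *base edge* $f(B)$ is the matched edge leaving $B$, if there is one. For $e=(u,v)$ let $yz(e)=y(u)+y(v)+\sum_{B\ni u,v}z(B)$.

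**Property 1.** A *state* consists of a matching $M$, nested blossoms $\Omega$, and duals $y$ and $z\ge0$ such that:

1) the *slack* $\sigma(e)=yz(e)-w(e)$ is nonnegative for all $e$;
2) matched edges and blossom edges have slack zero.

The *objective* of a state is $\sum_v y(v)+\sum_B z(B)\lfloor|B|/2\rfloor$. The *length* of a matching $M'$ is
$$\ell(M')=\sum_{e\in M'}\sigma(e)+\sum_B z(B)\big(\lfloor|B|/2\rfloor-|M'\cap E(B)|\big)\ \ge 0 .$$
This equals the objective minus $w(M')$ minus the $y$-values of the vertices left free by $M'$.

For a path put $\ell(P)=\ell(M\oplus P)$. An augmenting path from $u$ to $v$ has length $y(u)+y(v)-g(P)$. An even path from $u$ to $v$ has length $y(u)-y(v)-g(P)$.

A *visit* of $P$ to $B$ is a maximal subpath inside $B$. It is a *crossing* unless it is entered or left through $f(B)$, or contains a free base. At most one visit to $B$ is not a crossing. The length of $P$ is its total slack plus $z(B)$ for every crossing of every $B$. In particular, following blossom edges from the base of a node to any of its vertices costs nothing.

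Edmonds's search grows alternating trees from all free vertices. It lowers $y$ at unit rate on outer vertices and raises it on inner ones. It changes $z$ at rate $+2$ on nontrivial outer nodes and $-2$ on nontrivial inner ones. A subscript denotes time. The following facts are standard or immediate.

- Outer vertices stay outer. Every non-outer node is a blossom of the initial state.
- Augmenting paths shrink at rate 2, so the search finds a shortest one at half its initial length.
- An even path $Q$ to $v$ has constant length while $v$ is outer, and shrinks at rate at least 1 otherwise. Hence
$$v\text{ is outer at all times after } s+\ell_s(Q). \tag{1}$$
- Tree paths to outer vertices have length zero. Thus a search from a single free vertex computes all shortest even paths.

To *peel* a node $B$ by $d$ is to add $d$ to $y(v)$ for $v\in B$, subtract $2d$ from $z(B)$, and add $d$ to the weight of $f(B)$. A nontrivial $B$ is dissolved when $z(B)$ reaches zero, after which its children can be peeled. A single vertex can be peeled without limit.

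Peeling preserves Property 1. It adds $d$ to the objective and to the slack of each unmatched edge leaving $B$. An augmenting path that uses $f(B)$, or ends at a free base of $B$, is lengthened by $d$. Other augmenting paths keep their lengths.

Split the blossom forest into heavy paths, each ending at a vertex, and fix a bound $L$. To *charge* a set of augmenting paths of length at most $L$, do the following once for each node that they meet. If a total of $q$ has been peeled so far by charges on its heavy path, peel a further $\max\{q,L/n\}$ down that heavy path.

**Lemma 1.** *Suppose a sequence of sets containing $p$ paths in all is charged. Then the total amount peeled is at most $(p+1)L$, and each vertex is met by $O(\log^2n)$ of the sets.*

*Proof:* A path that meets a node meets every set previously peeled on its heavy path. It uses an unmatched edge leaving each of these sets. So the values $q$ of the nodes it meets sum to at most $L$. The term $L/n$ is used once per heavy path, which proves the first claim. A heavy path is charged only while $q\le L$, hence $O(\log n)$ times. Each vertex lies below $O(\log n)$ heavy paths. ∎

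**Lemma 2.** *Suppose there are $p$ augmenting paths with congestion $\gamma$. Then their union contains $p/2\gamma$ vertex-disjoint augmenting paths. If the $p$ paths have length at most $L+x$ and no augmenting path is shorter than $L$, there are $p/4\gamma$ vertex-disjoint augmenting paths of length at most $L+2x$.*

*Proof:* Let $\xi=\mathbf 1_M+\frac1{2\gamma}\sum_P(\mathbf 1_{M\oplus P}-\mathbf 1_M)$. It is nonnegative and obeys the degree constraints.

Let $U$ be an odd set with $k$ vertices not matched inside $U$. Its odd-set constraint has slack $(k-1)/2$ at $M$. A path containing $j$ of these $k$ vertices adds at most $\lfloor j/2\rfloor$ edges inside $U$. The increase in $\xi$ is therefore nonpositive if $k=1$, and at most $k/4\le(k-1)/2$ otherwise.

By Edmonds's theorem [10], $\xi$ is the mean of a random matching $M'$, which covers $V(M)$. In expectation $M\oplus M'$ contains $p/2\gamma$ augmenting paths. Since $\ell$ is affine and alternating cycles have nonnegative length, the expected total excess of these paths over $L$ is at most $px/2\gamma$. So in expectation at most $p/4\gamma$ of them have excess above $2x$. ∎

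## III. The Structure of Nearly Shortest Paths

In this section and in Section IV-A the graph has $O(n)$ edges and the initial state satisfies the following, for parameters $r$ and $\theta\ge\eta>0$.

**Property 2.**

1) Every augmenting path has length at least $2\theta$. Its *excess* is its length minus $2\theta$.
2) In linear time one can sample a partition of the vertices into *cells*, each with $O(r)$ vertices and edges, that cuts each edge $e$ with probability at most $\sigma_0(e)/\eta$.

We study paths of excess at most $x$, where $x\le\eta/10^{11}$. Put $\kappa=300x$, $D=100\kappa$ and $W=10^4D$. The constants are not optimized.

Let $a_s(v)=y_s(v)-y_0(v)$, and let $A_s(v)$ be the total time that $v$ has spent in the forest. Let $d(u,v)$ be ordinary undirected distance under the edge lengths $\sigma_0$. Initial blossoms have diameter zero.

**Lemma 3.** *At any time $s$ of the search:*

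1) *An edge $(v,u)$ between different nodes has $\sigma_s\ge\sigma_0+a_s(u)-A_s(v)$. An edge with no outer end has $\sigma_s\ge\sigma_0+|a_s(u)-a_s(v)|$.*
2) *If $v$ is in the subtree of an inner node with base $b$, then $d(b,v)\le a_s(b)-A_s(v)$.*
3) *Let the base edge of an outer node $C$ lie inside a dissolved blossom $B$. If some vertex of $C$ was outer before $B$ was dissolved, then $f(B)$ lies inside $C$.*

*Proof:* For Part 1, $\sigma_s=\sigma_0+a_s(u)+a_s(v)-2\tau$, where $\tau$ is the time that the ends spent in a common inner node. Since $\tau$ is at most the time $v$ was inner, $a_s(v)-2\tau\ge-A_s(v)$. For non-outer vertices $a_s=A_s$. Within a non-outer node $a_s$ is constant and slacks are unchanged. This gives the second claim.

Part 2 is an invariant. When a tree grows along a tight edge, Part 1 applies to that edge and to the matched edge after it. Dissolving and shrinking preserve the invariant, and $A$ increases at the same rate throughout the forest.

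For Part 3, the tree path to an outer vertex changes only by shrinking and by dissolving inner nodes on it. So $B$ was an inner node on the path to the given vertex, and after it was dissolved $f(B)$ followed $f(C)$ on that path. Everything after $f(C)$ has since been shrunk into $C$. ∎

### A. The Construction

Choose $t$ uniformly in $[\theta-100x,\theta)$ and put $t'=t-10D>0$. Run the search until time $t$. Unless stated otherwise, nodes and labels refer to time $t$. A *pair* is a matched edge between two nodes, together with those nodes. It is either unlabeled or has one inner and one outer node.

1) **Atoms.** Choose $\phi$ uniformly in $[0,D]$. Consider the nontrivial blossoms $Z$ contained in non-outer nodes at time $t'$. The *atoms* are the maximal ones with $\sum_{B\supseteq Z}z_{t'}(B)>\phi$.

2) **Gates.** Let $Z$ be an atom. If $f(Z)$ is the edge of a pair and the base of $Z$ is inner, that pair is the *gate* of $Z$. If $f(Z)$ lies inside an outer node whose base edge lies inside $Z$, the pair of that node is the gate. Otherwise $Z$ has no gate. Any other pair whose edge lies inside $Z$ is *internal* to $Z$.

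3) **Stations.** A *station* is a free node or a labeled pair that is not internal. The *territory* of a non-free station is its inner node together with, if it is the gate of $Z$, all pairs internal to $Z$. Its *anchor* is the base of its inner node.

4) **Slabs.** A non-free station with anchor $b$, and every pair in its territory, has *level* $a_t(b)$. Any other pair has level $a_t(u)$, for $u$ a non-outer end of its edge. Cut the real line into *slabs* of width $W$ with a random offset. Free nodes go in an extra slab above all others.

5) **Regions.** Sample the cells. A *region* consists of the pairs whose level is in a given slab and whose edge is in a given cell.

The *network* $\mathcal N$ has a vertex of capacity one for each station, and the free nodes are its sources. Let $(v,u)$ be an unmatched edge from the outer node of station $S$ to the territory of station $S'$. It yields an arc from $S$ to $S'$. The cost is $\sigma_t(v,u)$ plus the least $\ell_t$-length of an even path from the anchor of $S'$ to $u$ within the territory, the anchor being regarded as free. We discard arcs that cost more than $\kappa$ or lead to a higher slab.

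The *region graph* is obtained from the state at time $t$ on the nodes of a region. Keep only edges with both ends in its cell, contract each outer node, and attach to every vertex a pendant free vertex by an edge of slack zero. Non-outer nodes lie within a cell, so this is a state of size $O(r)$.

A *portal* is an unmatched edge $(v,u)$ with $\sigma_t(v,u)\le\kappa$ such that $u$ is in a region and its cell, and $v$ is in the outer node of a station in a higher slab. That station is its *tail*, and $u$ is its *head*. A *link* between two portals is an augmenting path of a region graph between the pendants at their heads. In addition, an edge of slack at most $\kappa$ between the outer nodes of two stations counts as two portals, with these stations as tails, joined by an empty link.

A *route* consists of two portals, a link between them, and two disjoint paths of $\mathcal N$ from sources to their tails. Territories are disjoint, so the construction takes $\tilde O(n)$ time by (T1).

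### B. The Analysis

**Lemma 4.** *A route yields an augmenting path whose excess is at most $2\kappa$ plus the cost of its network paths plus the length of its link.*

*Proof:* Arcs never ascend, so the network paths stay in slabs above the link. The three parts therefore use disjoint sets of nodes. Expand each arc within its territory, and pass through the outer nodes of stations and the contracted nodes along blossom edges. The result is an augmenting path whose $\ell_t$-length is at most the stated sum, and $t\le\theta$. ∎

**Lemma 5.** *Let $P$ be an augmenting path of excess at most $x$. With probability at least $0.9$, $P$ gives a route whose network paths cost at most $\kappa$ in total and whose link has length at most $\kappa$. Vertex-disjoint paths give routes with disjoint network paths and disjoint links.*

*Proof:* We have $\ell_\theta(P)\le x$, $\ell_t(P)\le\kappa$ and $\ell_{t'}(P)\le21D$.

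*Step 1: Outer nodes.* A blossom that is an outer node for a period $\tau$ has $z_\theta\ge2\tau$. So $P$ crosses an outer node for a set of times of measure at most $x/2$. With probability at least $0.995$ it crosses none at time $t$, and we assume this.

Orient $P$. It visits each outer node at most once. The visit is *forward* if it begins at the base and *backward* otherwise. Call an outer node *old* if it contains a vertex that was outer at time $t'$. Call it *early* if it contains one that was outer at time $t'+2D$.

Let $C$ be the last old node that $P$ visits forward. Let $Q$ follow $P$ to the base of $C$, and then blossom edges to a vertex of $C$ that was outer at time $t'$. Then
$$\ell_{t'}(Q)=\ell_t(Q)\le\kappa .$$
A blossom $B$ is an atom with probability at most $z_{t'}(B)/D$, and $Q$ does not depend on $\phi$. So with probability at least $0.99$, $Q$ crosses no atom. We assume this too.

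Call a matched edge *shallow* if it lies neither inside an atom nor inside a node that was outer at time $t'$. The blossoms containing a shallow edge have total $z_{t'}$-value at most $\phi$. A prefix of $Q$ that ends with such an edge thus has $\ell_{t'}$-length at most $\kappa+\phi<2D$. By (1):

(∗) The second end of every shallow edge of $Q$ is outer by time $t'+2D$.

*Step 2: $Q$ visits every early node forward.* Suppose that $Q$ leaves an early node $C'$ through $f(C')$. The second end of this edge is inner at time $t$. By (1), the prefix ending there has $\ell_{t'}$-length at least $10D$.

Any amount by which this exceeds $\ell_{t'}(Q)$ comes from blossoms that contain $f(C')$ and that $Q$ later leaves through their base edges. These blossoms have total $z_{t'}$-value at least $9D$. They are nested and all dissolved by time $t$, so the innermost one, $B$, was dissolved after time $t'+4D$. By Lemma 3(3), $f(B)$ lies inside $C'$. Then $Q$ visits $C'$ twice, a contradiction.

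*Step 3: $Q$ moves from station to station.* Suppose $Q$ leaves the outer node of a station $S$ by an unmatched edge $(v,u)$. We claim that it continues along a path $R$ within the territory of a station $S'$, reaches its anchor $b'$, and enters its outer node. If $u$ is outer then its node is visited backward, so by Step 2 the vertex $u$ is not in an early node.

Suppose $u$ is in no atom. Then its matched edge is shallow, and by (∗) its mate is in an early node. So $u$ is the anchor of a station, and $R$ is trivial.

Suppose $u$ is in an atom $Z$. The edge $f(Z)$ is shallow. If $Q$ had entered $Z$ through $f(Z)$, that prefix could be extended to $u$ along blossom edges with no increase in $\ell_{t'}$. By (1), $u$ would then be in an early node. So $Q$ stays in $Z$ until it leaves through $f(Z)$, whose second end is in an early node $C'$. There are two cases.

- If $f(Z)$ joins two nodes, it is the edge of the gate of $Z$.
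- If $f(Z)$ lies inside $C'$, then by Step 2 the path enters $C'$ through $f(C')$ while still in $Z$. So the pair of $C'$ is the gate.

Let $R\subseteq Z$ run from $u$ to the anchor $b'$ of the gate. A non-outer node meeting $R$ is nested with $Z$, so it either contains $b'$ or has its base edge inside $Z$. An outer node meeting $R$ has its base edge on $R$. Thus $R$ lies in the territory, which proves the claim.

By induction $C$ belongs to a station. The costs of the corresponding arcs are at most the contributions $\sigma_t(v,u)+\ell_t(R)$ to $\ell_t(P)$.

*Step 4: Levels descend.* Suppose the station $S$ of Step 3 has anchor $b$. We claim that
$$a_t(b')+d(b,v)+d(v,b')\ \le\ a_t(b)+\sigma_t(v,u)+\ell_t(R). \tag{2}$$
Since $d(u,b')=0$, by Lemma 3(1,2) it suffices to show that $a_t(b')\le a_t(u)+\ell_t(R)$.

This is clear if $R$ is trivial. Otherwise $u,b'\in Z$, so $a_{t'}(u)=a_{t'}(b')$ and
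$$a_t(b')-a_t(u)=\ell_t(R)-\big(y_{t'}(b')-y_{t'}(u)-g(R)\big).$$
The bracket is a sum of slacks and blossom terms. The term of a blossom $B$ is negative only if $B$ contains the edge of the gate and $R$ uses $f(B)$. Such a $B$ lies within $Z$. The second end of $f(Z)$ was outer before $Z$, and hence $B$, was dissolved. By Lemma 3(3), $f(B)$ lies inside $C'$, which $R$ avoids. So the bracket is nonnegative, proving (2).

*Step 5: The middle.* Apply Steps 1–4 from the other end of $P$ as well, obtaining a last old node $\bar C$. By Step 2, $\bar C$ comes after $C$ on $P$. The part of $P$ strictly between them, its *middle*, meets no old node.

By (2), the increases in level along the two station sequences total at most $\kappa$. So except with probability $\kappa/W$ no arc ascends to a higher slab, and both sequences are paths of $\mathcal N$. If the middle is empty we have a route with an empty link.

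Otherwise let $u_0$ be a vertex of the middle. No vertex of the middle was outer at time $t'$, and $\ell_{t'}(P)\le21D$. By Lemma 3(1), the middle has total $\sigma_0$-slack at most $21D$, and $a_{t'}$ varies on it by at most $21D$.

Every pair that it meets has a non-outer vertex on it. Also $a_{t'}$ is constant on an atom, and $|a_t-a_{t'}|\le10D$. So all these pairs have levels within $31D$ of $a_{t'}(u_0)$. By Lemma 3(1,2), the stations of $C$ and $\bar C$ are free or have level at least $a_{t'}(u_0)-32D$.

Except with probability $64D/W$, the interval $a_{t'}(u_0)\pm32D$ lies within one slab. The stations in this slab then form a final segment of each sequence, and all earlier stations are in higher slabs. Extend the middle in both directions to include these final segments, starting where $P$ enters the first territory of each.

Summing (2) shows that the anchors and exit vertices of each segment, followed by the adjacent end of the middle, form a chain of total $d$-length at most $W+\kappa$. Each path $R$ lies at distance zero from its anchor. So except with probability $3W/\eta$, all these vertices and the whole middle lie in one cell. The extended middle is then a link of length at most $\kappa$, and the edges of $P$ at its ends are portals.

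The failure probabilities sum to less than $0.1$. Finally, a route uses a station or a contracted node only if $P$ contains its matched edge or free vertex. This gives the disjointness claim. ∎

## IV. Finding Many Paths at Once

### A. Sampling Routes

Split the vertices of $\mathcal N$ and add a source $s$, so that all capacities are unit arc capacities. Round costs down to multiples of $\kappa/n^2$. This changes the cost of a route by less than $\kappa$.

Let $\rho=\Theta(\log^2n)$ be sufficiently large and put $\Lambda=8\kappa(\rho+3)$. For a multiset $A$ of stations, consider the cheapest way to send one unit to each member, where a member may instead be *skipped* at cost $\Lambda$. This is a flow problem with a private sink and a bypass arc for each member.

Let $c_A(u)$ be the additional cost of sending one more unit to $u$, without the option of skipping it. Define $c_A(u,v)$ likewise for one more unit to each of $u$ and $v$. These costs are nonnegative, and by (T4) they do not decrease as $A$ grows. Define the *conflict*
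$$\pi_A(u,v)=c_A(u,v)-c_A(u)-c_A(v).$$
The next lemma is implicit in the method of [24]. Its proof is in the appendix.

**Lemma 6.** *Let $T$ be a shortest path tree from $s$ in the residual network of an optimal flow for $A$. Then $\pi_A(u,v)$ is the minimum of $\pi_A(h,h)$ over the vertices $h$ on the $u$–$v$ path of $T$.*

Two units cannot reach one station. So for every $\tau$, the relation $\pi_A\ge\tau$ is an equivalence relation on stations. Its classes can be computed in $n^{1+o(1)}$ time by (T2) and (T3).

The procedure $\mathrm{Batch}(x,k)$ performs the construction of Section III, sets $A=\emptyset$, and runs rounds $i=1,\dots,\rho$. In round $i$ a station $u$ is *near* if $c_A(u)\le4\kappa$. An ordered pair of portals is *live* if:

- their tails are near;
- their tails have conflict less than $8\kappa(\rho+2-i)$;
- they have a link of current length at most $2\kappa$.

A portal is *active* if it is the first member of a live pair. One round is as follows.

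1) **Sampling:** Draw $k$ live pairs independently. For each, choose a uniform active portal and then a uniform live partner of it. Fail if no pair is live.
2) **Routing:** Add the $2k$ tails to $A$ and compute an optimal flow. A sample is *served* if neither of its tails is skipped.
3) **Linking:** Take the samples in order. If a sample still has a link of length at most $2\kappa$, record one and charge it in its region graph, with $L=2\kappa$.
4) If at least $k/4$ samples are both served and linked, return their augmenting paths.

If no round returns, the whole procedure is repeated with fresh random choices. It reports failure after $O(\log n)$ attempts.

**Lemma 7.** *There is a $\Gamma=O(\log^4n)$ with the following properties. $\mathrm{Batch}(x,k)$ takes $n^{1+o(1)}+\tilde O(kr)$ time for $k=O(n)$. The paths that it returns have excess at most $\Gamma x/2$ and congestion $O(\log^2n)$. If there are $\Gamma k$ vertex-disjoint augmenting paths of excess at most $x$, it succeeds with high probability.*

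*Proof:* *Output.* A flow path to a served tail costs at most $\Lambda$, since the flow is optimal. Flow paths are disjoint. The bounds on excess and congestion follow from Lemmas 4 and 1.

*Time.* Number the conflict classes. For each bit position and bit value, search each region graph from one new free vertex joined to the pendant edges of the near portals whose class has that bit value. Two classes differ in some bit, so these $O(\log n)$ searches identify the active portals. Empty links are checked directly.

Sampling a partner or finding a link takes one search of one region graph. This costs $\tilde O(r)$ if the portals at each head are kept sorted by class.

*Pairs never become live again.* Links only lengthen, and marginal costs only rise. If two stations remain near, their conflict falls by at most $8\kappa$ in a round. The threshold falls by exactly $8\kappa$.

*Some pair stays live.* By Lemma 5, with constant probability there are $p\ge\Gamma k/2$ disjoint routes as described there. Let their tails be $(u_j,v_j)$. We can serve all of them and skip all of $A$, so (T4) gives
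$$\sum_j c_A(u_j,v_j)\le p\kappa+\Lambda|A|\le2p\kappa$$
when $\Gamma$ is a large enough multiple of $\rho^2$. Thus half of the routes have $c_A(u_j,v_j)\le4\kappa$, and these satisfy the first two conditions for being live.

By Lemma 1 the total amount peeled is at most $2\kappa(k\rho+1)$. Each peel lengthens at most one of the disjoint links, so at most $2(k\rho+1)<p/2$ of them grow beyond $2\kappa$. Hence a live pair exists throughout.

*Progress.* Condition on the start of a round. Let $\omega$ be the probability that an extra, independent sample is still live after the round.

Such a pair has marginal cost less than $\Lambda$. Each actual sample is independent of the other $k-1$, and marginal costs are monotone. So with probability at least $\omega$, its marginal cost given $A$ and the other samples is less than $\Lambda$. In that event it is served, since any solution that skips one of its tails costs at least $\Lambda$ more than the optimum without the sample.

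Likewise each sample is independent of the charges made before its turn, so it is linked with probability at least $\omega$. If $\omega\ge3/4$, the expected fraction that is both served and linked is at least $1/2$. The round then returns with probability at least $1/3$.

Suppose instead that $\omega<3/4$. Let $\Phi=\sum_q\ln(1+\deg q)$, where $\deg q$ counts the live partners of portal $q$. A portal that loses a fraction $\alpha$ of its partners lowers $\Phi$ by at least $\alpha/2$. So the expected decrease is at least one eighth of the number of active portals, which is $\Omega(\Phi/\log n)$.

Set $\Phi=0$ once a round has returned. In either case the expectation of $\Phi$ shrinks by a factor $1-\Omega(1/\log n)$. After $\rho$ rounds $\Phi=0$ with high probability. Since some pair stays live, a round must have returned. ∎

### B. Advancing the Search

The *double* of a graph consists of two copies of it, with an edge joining the copies of each vertex.

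**Lemma 8.** *Consider a state on the double of an $n$-vertex $\beta$-separable graph. Let $\Delta>0$ and $n^{\beta/2}\le J\le n$, and suppose there are $\tilde O(J)$ free vertices. In expected time $n^{1+\beta/2+o(1)}$ one can find either*

1) *$J$ augmenting paths of length less than $3\Delta$ with congestion $\gamma=O(\log^4n)$, or*
2) *peels totalling $O(J\Delta)$ after which no augmenting path is shorter than $2\Delta$.*

*Proof:* Put $r=n^{1+\beta/2}/J\ge n/J$. We first establish Property 2.

*Large blossoms.* Peel all nodes with more than $r$ vertices simultaneously at unit rate for time $3\Delta$, continuing with any large children that are exposed. The total is at most $3\Delta n/r\le3J\Delta$. A path meeting a large node that remains now has length at least $3\Delta$. Contract each such node to a vertex.

*Cells.* Let $S$ contain the contracted vertices, the free vertices, and $O(n/r^{1-\beta})$ vertices whose removal leaves components of size $O(r)$. Put $\eta=J\Delta/(|S|+2J)$. Peel all nodes meeting $S$ simultaneously for time $\eta$. The total is at most $J\Delta$, and all augmenting paths now have length at least $2\eta$.

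To sample the cells, pick a uniform moment of this process. Take the nodes being peeled at that moment and the components of the rest of the graph. An unmatched edge that is cut with probability $q$ has gained slack at least $q\eta$.

A matched edge that is cut with probability $q>0$ now joins two nodes. Replace it by a path of three edges, in which the outer two are matched and the middle one has slack $q\eta$. Each new vertex goes in the cell of its mate. For path lengths this is equivalent to raising the weight of the edge by $q\eta$, and these amounts total at most $J\Delta$. Property 2 now holds with $\theta=\eta$. Further peels preserve it.

*Windows.* We repeatedly find sets of paths, *record* them, and charge them with $L=3\Delta$. We stop when $J$ paths have been recorded or $\theta\ge\Delta$.

Let $h=\lceil\sqrt{\log_2 n}\,\rceil$, $x_i=\eta/(10^{11}\Gamma^i)$ and $k_i=2^{h(h-i)}$. One *window* is as follows.

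1) For $i=1,\dots,h$: call $\mathrm{Batch}(x_i,k)$ for $k=1,2,4,\dots,k_i$, and then repeatedly with $k=k_i$. Move to the next $i$ at the first failure.
2) While a shortest augmenting path has excess at most $x_h/2$, record and charge it.
3) Increase $\theta$ by $x_h/4$.

Step 2 maintains Property 2(1). All recorded paths are shorter than $3\Delta$, so they avoid the contracted vertices. By Lemmas 1 and 7 their congestion is $\gamma=O(\log^4n)$. Lengths were never decreased, so $J$ recorded paths give the first outcome for the original state.

Otherwise $\theta$ reaches $\Delta$, and by Lemma 1 the charges total $O(J\Delta)$. The slack placed on a subdivided edge, and any peels of its two new vertices, amount to raising its weight. We obtain the same increase in the original graph by peeling the blossoms containing one of its ends. Changes at contracted vertices may be dropped, since paths through them are already long. This gives the second outcome.

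*Time.* With high probability, stage $i$ ends with fewer than $\Gamma k_i$ disjoint paths of excess at most $x_i$. This also holds trivially for $i=0$.

The paths recorded in stage $i$ had excess at most $x_{i-1}/2$ when that stage began. By Lemma 2 there are at most $4\gamma\Gamma k_{i-1}$ of them. So the stage makes $O(\log n+\gamma\Gamma2^h)=n^{o(1)}$ calls. In the same way, Step 2 runs $O(\gamma\Gamma)$ searches.

The values of $k$ over all calls sum to $O(J)$ plus the number of calls. The terms $\tilde O(kr)$ therefore contribute $\tilde O(Jr)=\tilde O(n^{1+\beta/2})$, and apart from this a window takes $n^{1+o(1)}$ time. The number of windows is
$$O(\Delta/x_h)=n^{o(1)}\Big(1+\frac{n}{Jr^{1-\beta}}\Big)=n^{o(1)}\Big(1+\frac{n^{\beta/2+\beta^2/2}}{J^\beta}\Big)\le n^{\beta/2+o(1)} .$$
The worst-case time is polynomial, so the unlikely events do not affect the expectation. ∎

## V. A Scaling Algorithm for Exact Matching

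Give each vertex $v$ a *loop* of weight $w(v)$, initially zero. A loop covers only $v$ and has slack $y(v)-w(v)$. A *cover* is a set of edges and loops covering each vertex exactly once. An MWM is then a maximum weight cover. Write $\mathrm{OPT}$ for its weight. Every feasible dual has objective at least $\mathrm{OPT}$.

A state with loops defines a symmetric state without loops on the double, in which the edge between the copies of $v$ has weight $2w(v)$.

We will increase weights. The *perturbation* is the sum of the increases. Duals for increased weights remain feasible for the true ones.

**Lemma 9.** *Consider a state with loops on a $\beta$-separable graph, with $F=\tilde O(J)$ free vertices, and let $J,\Delta$ be as in Lemma 8. In expected time $n^{1+\beta/2+o(1)}$ one can do one of the following.*

1) **Augmentation:** *Reduce $F$ by at least $J/2\gamma$, adding $O(\gamma J\Delta)$ to the perturbation and to the objective.*
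2) **Dual Adjustment:** *Reduce the objective by $F\Delta-O(J\Delta)$, adding $O(J\Delta)$ to the perturbation.*

*If all blossoms had size at most $n^{1-\beta/2}$, they still do.*

*Proof:* Apply Lemma 8 to the double.

Suppose it returns peels. Peel each blossom of the original graph by the larger of the amounts used on its two copies. The double of the resulting state has no augmenting path shorter than $2\Delta$. A search in one copy that reached a tight loop from an outer vertex, or a node matched by its loop, would give an augmenting path together with its mirror image. So the search can run for time $\Delta$, lowering the objective by $F\Delta$.

Then peel away all blossoms larger than $n^{1-\beta/2}$. They were formed in this search, and at most $n^{\beta/2}\le J$ of them grew at any moment. So this costs at most $J\Delta$.

Suppose instead that Lemma 8 returns paths. Call a blossom of the double *open* if it and all its ancestors are crossed by some of the paths. Contract the maximal blossoms that are not open. The paths remain augmenting paths with congestion $\gamma$.

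By Lemma 2 their union contains $J/2\gamma$ disjoint augmenting paths. Find this many with (T5), repeating it until it succeeds. Augment along them, and extend through the contracted blossoms along blossom edges, to get a matching $M'$.

If an open blossom is crossed $j\ge1$ times, at most $2j+\gamma+1$ edges of the union leave it. So $M'$ lacks $O(\gamma j)$ edges inside it. Thus $\ell(M')$ is at most $O(\gamma)$ times the total length of the paths, which is $O(\gamma J\Delta)$.

One of the two copies has lost at least $J/2\gamma$ free vertices. Let $M''$ be the restriction of $M'$ to it, reading edges between the copies as loops. Then $\ell(M'')\le\ell(M')$.

It remains to restore Property 1. While some node $B$ contains $\lfloor|B|/2\rfloor-j$ edges of $M''$ with $j\ge1$, add $z(B)/2$ to the $y$-values in $B$ and dissolve it. This adds $z(B)/2$ to the objective and to the slack of at most $2j+1$ members of $M''$. Next, raise the weight of each loop of $M''$, and of each edge of $M''$ between nodes, until it is tight. Finally, rematch each node along its blossom edges from the one vertex that $M''$ does not match inside it. The total cost is $O(\ell(M''))$. ∎

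### A. The Algorithm

The procedure $\mathrm{Solve}(G,w,\epsilon)$ returns a state with no free vertices and perturbation at most $\epsilon$. Its objective is then at most $\mathrm{OPT}+\epsilon$, and its cover has true weight at least $\mathrm{OPT}-\epsilon$. Loop weights are nonnegative, and all weights have magnitude at most $N$.

Initially $y=N$, there are no blossoms, and $\delta=nN$. Each scale begins with feasible duals of objective at most $\mathrm{OPT}+\delta$, whose blossoms have size at most $n^{1-\beta/2}$. Let $\lambda$ be a sufficiently large multiple of $\gamma^2\log n$.

One scale:

1) **Rebuild.** Discard the matching and the perturbation. For each nontrivial node $B$, call Solve on $G[B]$ with loop weights $y(v)$ and accuracy $\delta/8n$. Adopt the resulting duals, blossoms, matched edges and edge perturbations. Vertices that were covered by their loops in these calls become free.
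2) **Match.** While the number $F$ of free vertices is at least $\lambda n^{\beta/2}$, apply Lemma 9 with $J=\lceil F/\lambda\rceil$ and with $\Delta$ the largest power of two not exceeding $\delta/(\lambda F)$.
3) **Retire.** For each free vertex $v$, raise the true loop weight $w(v)$ to $y(v)$ and cover $v$ by its loop. This changes the instance and does not count as perturbation. Halve $\delta$.

After the first scale that ends with $\delta\le\epsilon$, restore the original weights of all retired loops. Remove from the matching those that are no longer tight. Cover each resulting free vertex by one ordinary Edmonds search, which ends at another free vertex or at a loop.

### B. The Analysis

**Lemma 10.** *A scale that begins with parameter $\delta$ applies Lemma 9 $\log^{O(1)}n$ times. It ends with perturbation at most $\delta/2$ and objective at most $\mathrm{OPT}+\delta/2$.*

*Proof:* The old duals on a node $B$ are feasible for its subproblem. So their objective is at least the optimum of that subproblem, and replacing them raises the objective by at most $\delta/8n$. The loops of the subproblem ensure that no $y$-value falls, so edges between nodes stay feasible. Step 1 therefore yields a state with perturbation at most $\delta/8$ and objective at most $\mathrm{OPT}+9\delta/8$.

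An augmentation costs $O(\gamma^2\Delta)=O(\gamma^2\delta/\lambda F)$ for each free vertex that it eliminates. Summing the harmonic series, all augmentations together add at most $\delta/8$ to the perturbation and to the objective. There are $O(\gamma\lambda\log n)$ of them.

A dual adjustment lowers the objective by at least $F\Delta/2\ge\delta/4\lambda$. The objective never falls below $\mathrm{OPT}$, so there are $O(\lambda)$ dual adjustments. Each adds $O(\delta/\lambda^2)$ to the perturbation, for a total of at most $\delta/8$.

After Step 3 the matching is a cover. The objective equals its perturbed weight, which is at most $\mathrm{OPT}+\delta/2$ for the updated instance. ∎

**Theorem 1.** *Fix $\beta\in(0,1)$ and a $\beta$-separable class. A maximum weight matching of an $n$-vertex graph in the class, with integer weights of magnitude at most $N$, can be computed in expected time $n^{1+\beta/2+o(1)}\log^{O(1)}N$. For planar graphs, and for graphs excluding a fixed minor, the expected time is $n^{5/4+o(1)}\log^{O(1)}N$.*

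*Proof:* Call $\mathrm{Solve}(G,w,1/2)$. By Lemma 10 each scale establishes the precondition of the next, and the final searches add no perturbation. The cover returned is within $1/2$ of optimal for the original instance, so it is optimal by integrality.

There are $O(\log nN)$ scales, and each retires $\tilde O(n^{\beta/2})$ vertices. Apart from recursive calls, the time is therefore $n^{1+\beta/2+o(1)}\log^{O(1)}N$ by Lemmas 9 and 10 and (T1).

The recursive calls of one scale are on disjoint subgraphs with at most $n^{1-\beta/2}$ vertices each. Their weights and inverse accuracies are polynomial in $nN$. After a number of levels depending only on $\beta$, the subgraphs have at most $n^{\beta/2}$ vertices. We solve these exactly by Edmonds's algorithm, in $\tilde O(n^{\beta/2})$ time per vertex. Each level multiplies the total size of the subproblems by $O(\log nN)$, and the bound follows. ∎

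## VI. Conclusion

We have shown that, for polynomially bounded integer weights, exact weighted matching is polynomially faster than $m\sqrt n$ on every $\beta$-separable class. The algorithm uses separators for only one purpose, which is to make the search for a link cheap. Finding many links with low congestion in an arbitrary graph, in sublinear time per link, is the obstacle to extending it to all sparse graphs. That problem remains open, as does an almost-linear bound for planar graphs.

## Appendix

**Lemma 6.** *Let $T$ be a shortest path tree from $s$ in the residual network of an optimal flow for $A$. Then $\pi_A(u,v)$ is the minimum of $\pi_A(h,h)$ over the vertices $h$ on the $u$–$v$ path of $T$.*

*Proof:* We consider only vertices reachable from $s$. Reduce costs by the distances from $s$, so that all arcs are nonnegative and tree arcs cost zero. Let $\mathcal N_u$ be the residual network with the tree path $T[s,u]$ reversed. By the successive shortest path rule, $\pi_A(u,v)$ is the distance from $s$ to $v$ in $\mathcal N_u$.

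Take a shortest $s$–$v$ path in $\mathcal N_u$, and let $h$ be its first vertex on $T[u,v]$. The prefix ending at $h$ uses no arc of $T[u,v]$ in either direction, so it is also a path of $\mathcal N_h$. Thus $\pi_A(h,h)\le\pi_A(u,v)$.

Conversely, let $h$ lie on $T[u,v]$. By symmetry assume that it is an ancestor of $u$. Follow a shortest $s$–$h$ path of $\mathcal N_h$ until it first meets $T[h,u]$. This prefix is a path of $\mathcal N_u$. Continue along reversed tree arcs to the lowest common ancestor of $u$ and $v$, and then down the tree to $v$, at no cost. Thus $\pi_A(u,v)\le\pi_A(h,h)$. ∎
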